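# Sharp conditions on the prior for multiparameter posterior normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng and Tsai (2008) proved multiparameter posterior normality for successively larger classes of priors. We ask how far these classes can be enlarged. We work in total variation, with compactly supported priors on $\mathbb R^k$, locally quadratic loglikelihoods, a polynomial envelope for the likelihood, and a tight standardized maximum likelihood estimator. We give a necessary and sufficient condition for normality at $\theta_0$ in every such model. For a prior continuous and positive at $\theta_0$, it says that the averages over thin tubes through $\theta_0$ are bounded.

Suppose next that the information satisfies $\lambda_{\max}\le\lambda_{\min}^a$, with $1<a\le\infty$, and that the envelope decays fast enough. The critical $L^p$-Sobolev smoothness for normality at prior-almost every $\theta_0$ is then $1-1/a$ times the growth exponent of the Nikodym maximal operator. It is zero for $p=k$ if and only if the Kakeya maximal conjecture holds in $\mathbb R^k$. Finite Fisher information of the prior suffices exactly when $k\le3$ or $a\le(k-1)/(k-3)$. The matching counterexamples are triangular normal regressions.

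*Keywords:* Kakeya maximal conjecture; Multiparameter cases; Posterior normality; Unbalanced information; Unbounded priors

## 1. Introduction

The classical theorems on posterior normality ask little of the prior. Continuity and positivity at the true value $\theta_0$ are typically enough; see Le Cam (1953), Walker (1969), and Heyde and Johnstone (1979). More is assumed when information accumulates at very different rates in different directions. Sweeting (1992) controls the distant part of the posterior with the help of a condition on the extreme eigenvalues of the information. Du et al. (2025) assume either an eigenvalue condition or a bounded prior.

Weng and Tsai (2008) used Stein's Identity to dispense with eigenvalue conditions. They first treat smooth priors, then bounded continuous ones, and finally unbounded ones, subject to a condition that couples the prior to the likelihood. Their bivariate normal example admits Gamma priors with poles although Sweeting's eigenvalue condition fails. Two questions arise. Which priors work in every model with a well-behaved likelihood? And since Stein's Identity brings in the derivative of the prior $\xi$ only through posterior means of $\|\nabla\xi\|/\xi$, is an integrated smoothness condition enough, at least for almost every $\theta_0$?

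This paper answers both questions for compactly supported priors, under likelihood conditions (L1)–(L4) below. Section 2 describes the model, and Section 3 contains results on averages over ellipsoids. In Section 4, Theorem 4.1 characterizes the priors that always work at $\theta_0$. Theorem 4.2 finds the critical Sobolev smoothness, leaving the critical value itself undecided. Theorem 4.3 settles finite Fisher information, including the critical case. Section 5 discusses earlier work and the role of triangular arrays. Section 6 gives three examples. One shows that turning the design of Weng and Tsai's bivariate model through $45^\circ$ can make the posterior inconsistent.

## 2. The model

Let $X_t$ have density $p^t_\theta$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^k$, $k\ge2$. As in Weng and Tsai (2008), no relation between $X_s$ and $X_t$ is assumed. Let $\ell_t$ be the loglikelihood, assumed twice continuously differentiable, and let $\hat\theta_t$ be the maximum likelihood estimator (MLE). Let $D_t$ be the event that $\nabla\ell_t(\hat\theta_t)=0$ and $J_t=-\nabla^2\ell_t(\hat\theta_t)$ is positive definite. On $D_t$ write
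$$B_t'B_t=J_t,\qquad Z_t=B_t(\theta-\hat\theta_t),\qquad \ell_t(\theta)=\ell_t(\hat\theta_t)-\tfrac12\|Z_t\|^2+u_t(\theta).$$

A prior is a probability density $\xi$ on $\Theta$, extended by zero, with support $\Theta_\xi$. *Posterior normality holds at $\theta_0$* if
$$\sup_A|P^t_\xi(Z_t\in A)-\Phi_k(A)|\to0\quad\text{in }P_{\theta_0}\text{-probability},\tag{1}$$
where $P_\xi^t$ is the posterior and $\Phi_k$ is the standard normal law, with density $\phi_k$.

All our counterexamples are *normal linear models*:
$$Y_{ti}=v_{ti}'\theta+e_{ti},\qquad i=1,\dots,t,\quad\theta\in\mathbb R^k.$$
The errors in each row are independent $N(0,1)$, the regressors are nonrandom with $\|v_{ti}\|\le1$, and $J_t=\sum_i v_{ti}v_{ti}'$ satisfies $\lambda_{\min}(J_t)\to\infty$. The model is *sequential* if $v_{ti}$ and $Y_{ti}$ do not depend on $t$.

Let $\Delta(x,J)$ be the expectation of the supremum in (1) in such a model, when $\theta_0=x$ and $J_t=J$. It is the mean of a bounded function of $\hat\theta_t\sim N(x,J^{-1})$, so it is continuous in $x$. For $1<a\le\infty$, put
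$$\Delta_a(x)=\limsup\Delta(x,J)\quad\text{as }\lambda_{\min}(J)\to\infty\text{ with }\lambda_{\max}(J)\le\lambda_{\min}(J)^a.$$
Throughout, $a=\infty$ means that there is no constraint, and $b=1-1/a$. Positive constants $c,C$ may change from line to line.

## 3. Preliminary results

For an ellipsoid $E$, let $|E|$ be its volume, $r(E)$ and $w(E)$ its largest and smallest semiaxes, and $RE$ its dilation by $R$ about its center. Let $\mathcal E_a$ be the class of ellipsoids with $w(E)\ge r(E)^a$; $\mathcal E_\infty$ contains all ellipsoids. Write
$$f(E)=\int_Ef,\qquad f_E=\frac{f(E)}{|E|},\qquad \omega(E)=\frac1{\xi(E)}\int_E|\xi-\xi_E|\le2,$$
with $\omega(E)=2$ if $\xi(E)=0$.

Two elementary facts will be needed. Let $E$ be centered at $x$. If $F$ is obtained by replacing each semiaxis $\alpha_i$ of $E$ by $\min(\alpha_i,\rho)$, then, for the ball $B(x;D)$,
$$E\cap B(x;D)\subset(1+D^2/\rho^2)^{1/2}F.\tag{2}$$
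Also, polar coordinates about $x$ give, for $h\ge0$,
$$h_E\le k\sup\Big\{\frac1\rho\int_0^\rho h(x+\tau e)\,d\tau:\ \|e\|=1,\ w(E)\le\rho\le r(E)\Big\}.\tag{3}$$

The first three lemmas are used to build counterexamples.

**Lemma 3.1.** *If $E=\{\theta:(\theta-x)'J(\theta-x)\le1\}$, then $\Delta(x,J)\ge c\,\omega(E)$, where $c$ depends only on $k$.*

**Proof.** Use the coordinates $y=J^{1/2}(\theta-x)$, and let $W=J^{1/2}(\hat\theta-x)\sim\Phi_k$. The posterior density is $H(y)\phi_k(y-W)$, with $H$ proportional to the prior. Its normal approximation is $\phi_k(y-W)$.

Let $d$ be the average of $|H-1|$ over the unit ball. When $\|W\|\le1$, the total variation distance is at least $cd$. If $d\le1/2$, the average of $H$ is at least $1/2$ and its mean deviation is at most $2d$, so $\omega(E)\le4d$. This inequality is trivial if $d>1/2$. □

**Lemma 3.2.** (a) *If $\Delta_\infty(x)>0$, then* (1) *fails at $x$ in some sequential normal linear model.*

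(b) *If $\Delta_a\ge c>0$ on a $\sigma$-compact set $S$, there is one normal linear model, with $\lambda_{\max}(J_t)\le\lambda_{\min}(J_t)^a$ for large $t$, in which* (1) *fails at every point of $S$.*

**Proof.** Every positive definite matrix is a finite sum of matrices $vv'$ with $\|v\|\le1$, and zero terms may be added.

For (a), choose $J^{(n)}$ with $\inf_n\Delta(x,J^{(n)})>0$ and $\lambda_{\min}(J^{(n+1)})>\lambda_{\max}(J^{(n)})+1$. Realize the differences $J^{(n+1)}-J^{(n)}$ by successive blocks of observations.

For (b), take compact sets $K_n\uparrow S$. The open sets $\{\Delta(\cdot,J)>c/2\}$, with $J$ obeying the constraint and $\lambda_{\min}(J)\ge n$, cover $K_n$. Select a finite subcover for each $n$, and list all the selected matrices in order as $J^{(1)},J^{(2)},\dots$. Put $J_t=J^{(i)}$ for $t_i\le t<t_{i+1}$, where the $t_i$ increase and are large enough to realize $J^{(i)}$. Each $x\in S$ has $\Delta(x,J_t)>c/2$ infinitely often. □

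**Lemma 3.3.** *Let $0<\varepsilon\le1$. Suppose that $E_n\in\mathcal E_a$ are centered at $x$, $r(E_n)\to0$, and $\liminf w(E_n)^\varepsilon\xi_{E_n}>0$. Then $\Delta_a(x)\ge c$, where $c$ depends only on $k$ and $\varepsilon$.*

**Proof.** Let $\eta=2^{-k}(2^{\varepsilon/2}-1)$. By Lemma 3.1, it is enough to rule out the existence of $r_0\le1$ such that $\omega(E)\le\eta$ for all $E\in\mathcal E_a$ centered at $x$ with $r(E)\le r_0$. For such $E$, and $\frac12E\subset F\subset E$, we would have
$$\xi_F\le(1+2^k\omega(E))\xi_E\le2^{\varepsilon/2}\xi_E.$$

For large $n$, form $F_i$ by replacing each semiaxis $\alpha$ of $E_n$ by $\max(\alpha,2^{-i}r_0)$. Then $F_i\in\mathcal E_a$ and $\frac12F_i\subset F_{i+1}\subset F_i$. This chain leads from the ball of radius $r_0$ to $E_n$ in $\lceil\log_2(r_0/w(E_n))\rceil$ steps. Hence $\xi_{E_n}\le Cw(E_n)^{-\varepsilon/2}$, a contradiction. □

Let $A_wf(x)$ be the average of $f$ over $B(x;w)$. For $0<w\le\rho$ and $1\le p<\infty$, define
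$$N_{\rho,w}f(x)=\sup_{\|e\|=1}\frac1\rho\int_0^\rho A_w|f|(x+\tau e)\,d\tau,\qquad
\gamma_k(p)=\limsup_{\delta\to0}\frac{\log\|N_{1,\delta}\|_{p\to p}}{\log(1/\delta)}.$$
By scaling, $N_{\rho,w}$ and $N_{1,w/\rho}$ have the same norm. Up to constant factors in its value and in $\delta$, $N_{1,\delta}f(x)$ is the Nikodym maximal function: the largest average of $|f|$ over tubes through $x$ of length 1 and radius $\delta$. The following facts are known.

(A) Testing on indicators of balls gives $\gamma_k(p)\ge(k/p-1)_+$. Equality holds if $k=2$ (Córdoba, 1977) or $p\le(k+2)/2$ (Wolff, 1995).

(B) The Kakeya maximal conjecture asserts that the maximal average over such tubes with a given direction maps $L^k(\mathbb R^k)$ to $L^k(S^{k-1})$ with norm $O(\delta^{-\varepsilon})$ for every $\varepsilon>0$. It is equivalent to $\gamma_k(k)=0$ (Tao, 1999). By interpolation, it gives equality in (A) for all $p$.

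We shall need the differentiation property
$$|\xi-\xi(x)|_E\to0\quad\text{as }r(E)\to0,\quad E\in\mathcal E_a\text{ centered at }x.\tag{4}$$

**Lemma 3.4.** *Suppose that $\|N_{1,\delta}\|_{p\to p}\le C\delta^{-\gamma}$ for $0<\delta\le1$, where $\gamma>0$. Let $\xi$ have compact support, and let $\xi=\sum_{j\ge0}f_j$ in $L^p$, where the Fourier transform of $f_j$ is supported in $B(0;C2^j)$ and*
$$\sum_j2^{jb\gamma}\|f_j\|_p<\infty.$$
*Then* (4) *holds for almost every $x$. If $a=\infty$, then for almost every $x$ the averages $\xi_E$ over all ellipsoids centered at $x$ are also bounded.*

**Proof.** Fix $D\ge1$. Let $Mf(x)$ be the supremum of $|f|_E$ over $E\in\mathcal E_a$ centered at $x$ with $r(E)\le D$.

Let $\bar f_j$ be the convolution of $|f_j|$ with $2^{jk}(1+2^j\|\cdot\|)^{-k-1}$. A Schwartz kernel at scale $2^{-j}$ reproduces $f_j$, so $|f_j|\le C\bar f_j$. Moreover $\|\bar f_j\|_p\le C\|f_j\|_p$, and $\bar f_j$ changes by at most a constant factor over distances $2^{-j}$.

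Given $E$, let $\nu$ be the largest of $2^{-j},2^{-j+1},\dots,1$ not exceeding $\max(w(E),2^{-j})$. Then $r(E)\le C\nu^{1/a}$, and
$$|f_j|_E\le C(A_\nu\bar f_j)_{2E}.$$
If $\nu=2^{-j}$, this follows from the slow variation of $\bar f_j$. Otherwise $\nu\le w(E)$, and it follows from $E+B(0;\nu)\subset2E$.

Now apply (3). Lengths below $\nu$ occur only if $\nu=2^{-j}$, and can then be replaced by $\nu$ at a constant cost. Rounding lengths up to powers of two, we obtain
$$Mf_j\le C\sum_{2^{-j}\le\nu\le1}\ \sum_{\nu\le\rho\le C\nu^{1/a}}N_{\rho,\nu}\bar f_j,$$
with both sums dyadic. Each operator has norm at most $C(\rho/\nu)^\gamma$. Summing two geometric series gives $\|Mf_j\|_p\le C2^{jb\gamma}\|f_j\|_p$.

Each $f_j$ is continuous. So for every $n$, the upper limit in (4) is almost everywhere at most $\sum_{j>n}(Mf_j+|f_j|)(x)$, which tends to zero in $L^p$. This proves (4). Also $M\xi<\infty$ almost everywhere, for every integer $D$. When $a=\infty$, compact support and (2) extend this bound to ellipsoids of all sizes. □

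The next estimate is standard. We include the proof because the absence of a logarithm matters.

**Lemma 3.5.** *If $k\le3$, then $\|N_{1,\delta}\|_{2\to2}\le C\delta^{-1/2}$.*

**Proof.** For a measurable unit vector field $e(x)$, let $T(x)$ be the $\delta$-neighborhood of the segment $[x,x+e(x)]$. It suffices to bound $Sf(x)=\delta^{1-k}\int_{T(x)}f$ uniformly in the field.

The kernel of $SS^*$ is $\delta^{2-2k}|T(x)\cap T(y)|$, which vanishes for $\|x-y\|>4$. Let $d(y)$ be the distance from $y$ to the line $x+\mathbb Re(x)$. If the tubes meet, the sine of their angle is at least $d(y)-2\delta$. Hence the kernel is at most $C\delta^{2-k}/(\delta+d(y))$. For $k\le3$ its integral in $y$ is at most $C/\delta$, and Schur's test applies. □

## 4. Main results

Call a model *regular at $\theta_0\in\Theta$* if the following conditions hold under $P_{\theta_0}$.

(L1) $P_{\theta_0}(D_t)\to1$, $\|B_t^{-1}\|\xrightarrow{p}0$, and $\hat\theta_t\xrightarrow{p}\theta_0$.

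(L2) For every $R$, $\sup_{\|Z_t\|\le R}|u_t(\theta)|\xrightarrow{p}0$.

(L3) There are $m>k$ and $C$ such that, with probability tending to 1,
$$e^{\ell_t(\theta)-\ell_t(\hat\theta_t)}\le C(1+\|Z_t\|)^{-m}\quad\text{for all }\theta\in\Theta\cap\Theta_\xi.$$

(L4) $B_t(\hat\theta_t-\theta_0)=O_p(1)$.

For a concave loglikelihood, (L1) and (L2) give an exponential envelope, and hence (L3) for every $m$. Normal linear models are regular everywhere.

For finite $a$, a regular model is of *class $a$* if (L3) holds with some $m>ak$, and $\lambda_{\max}(J_t)\le\lambda_{\min}(J_t)^a$ with probability tending to 1. Class $\infty$ consists of all regular models. Until the end of Corollary 4.1, all ellipsoids are centered at $\theta_0$.

**Lemma 4.1.** *Consider a model of class $a$ at $\theta_0$. Suppose that there are $\beta<m$ and $r_0>0$ such that, for $E\in\mathcal E_a$ with $r(E)\le r_0$, we have $\xi(E)>0$ and*
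$$\frac1{\xi(E)}\int_{RE}|\xi-\xi_E|\to0\quad\text{as }r(E)\to0,\text{ for each }R\ge1,\tag{5}$$
$$\xi(RE)\le CR^\beta\xi(E)\quad\text{for all }R\ge1.\tag{6}$$
*Then* (1) *holds.*

**Proof.** Let $E_t=\{\theta:\|B_t(\theta-\theta_0)\|\le1\}$ and $z_0=B_t(\theta_0-\hat\theta_t)$. The posterior density of $Z_t$ is proportional to
$$q_t(z)=\frac{\xi(\theta(z))}{\xi_{E_t}}\,e^{\ell_t(\theta(z))-\ell_t(\hat\theta_t)}.$$

Fix $R\ge1$ and work on the event $\|z_0\|\le R/2$. By (L1), (L2) and (5), the integral of $|q_t(z)-e^{-\|z\|^2/2}|$ over $\|z-z_0\|\le R$ tends to zero in probability. By (L3) and (6), with probability tending to 1, the integral of $q_t$ over the complement is at most
$$C\sum_{i\ge0}(2^{i-1}R)^{-m}(2^{i+1}R)^\beta\le CR^{\beta-m}.$$
The Gaussian integral over that complement also vanishes as $R\to\infty$. By (L4), therefore, $q_t\to e^{-\|z\|^2/2}$ in $L^1$, in probability. Normalizing gives (1). □

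Consider two conditions on the prior.

(P1) $\omega(E)\to0$ as $r(E)\to0$.

(P2) For every $D$, the ratios $\xi(2E)/\xi(E)$ with $r(E)\le D$ are bounded.

**Theorem 4.1.** *For a compactly supported prior $\xi$ and a point $\theta_0$, the following are equivalent:*

(i) *posterior normality holds at $\theta_0$ in every model regular at $\theta_0$;*

(ii) *it holds at $\theta_0$ in every sequential normal linear model;*

(iii) (P1) *and* (P2) *hold.*

**Proof.** Clearly (i) implies (ii). Under (ii), Lemma 3.2(a) gives $\Delta_\infty(\theta_0)=0$, and Lemma 3.1 gives (P1). In particular, $\xi(E)>0$ for every $E$.

Suppose that (P2) fails, so that $M_n=\xi(2E_n)/\xi(E_n)\to\infty$ with $r(E_n)\le D$. Put $K_n=\frac13(\log M_n)^{1/2}$, and take the information matrix whose ellipsoid is $K_n^{-1}E_n$. Its smallest eigenvalue tends to infinity. In the coordinates of Lemma 3.1, $E_n=\{\|y\|\le K_n\}$. On the event $\|W\|\le K_n/2$, the posterior probability of $E_n$ is at most
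$$\frac{\xi(E_n)}{\xi(2E_n)e^{-9K_n^2/2}}=M_n^{-1/2},$$
whereas its probability under the normal approximation tends to 1. Thus $\Delta_\infty(\theta_0)=1$, a contradiction. So (ii) implies (iii), and compact support has not been used.

Now assume (iii). We have $|\xi_E-\xi_{RE}|\le R^k\omega(RE)\xi_{RE}$. Hence (P1) gives $\xi(RE)/\xi(E)\to R^k$ and (5). Choose $\beta\in(k,m)$, and $r_0$ such that $\xi(2E)\le2^\beta\xi(E)$ whenever $r(E)\le r_0$.

For such an $E$, with semiaxes $\alpha_i$, let $F_R$ have the same axes and semiaxes $\min(R\alpha_i,r_0)$. Since $F_1=E$ and $F_{2R}\subset2F_R$, we get $\xi(F_R)\le(2R)^\beta\xi(E)$. By (2), $RE\cap\Theta_\xi\subset KF_R$ for a fixed $K$. A fixed number of applications of (P2) now gives (6), and Lemma 4.1 gives (i). □

**Lemma 4.2.** *Suppose that $0<\xi(\theta_0)<\infty$ and that* (4) *holds at $\theta_0$. If $a=\infty$, suppose also that $\sup_E\xi_E<\infty$. Then* (1) *holds in every model of class $a$ at $\theta_0$.*

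**Proof.** For $a=\infty$, both (5) and (6) are immediate, with $\beta=k$.

Let $a<\infty$. Choose $r_0\le1$ so that the quantity in (4) is at most $\xi(\theta_0)/2$ when $r(E)\le r_0$. Take $E\in\mathcal E_a$ with semiaxes $\alpha_i$ and $r=r(E)\le r_0$. If $Rr\le r_0$, the ellipsoid with the same axes and semiaxes $\max(R\alpha_i,(Rr)^a)$ belongs to $\mathcal E_a$ and contains $RE$. It has largest semiaxis $Rr$ and volume at most $R^{ak}|E|$. This gives (5), and gives (6) with $\beta=ak$ for such $R$. If $Rr>r_0$, then
$$\xi(RE)\le1\le(Rr/r_0)^{ak}\le CR^{ak}|E|\le CR^{ak}\xi(E).$$
So Lemma 4.1 applies. □

Let $T(e,w)$ be the set of points within distance $w$ of the line $\theta_0+\mathbb Re$. For priors continuous and positive at $\theta_0$, the relevant condition is
$$\sup_{\|e\|=1,\ w>0}w^{1-k}\xi(T(e,w))<\infty.\tag{7}$$

**Corollary 4.1.** *Let $\xi$ be continuous and positive at $\theta_0$.*

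(a) *If $\xi$ is bounded or satisfies* (7)*, then* (1) *holds in every model regular at $\theta_0$.*

(b) *If* (7) *fails for the restriction of $\xi$ to some bounded set, then $\Delta_\infty(\theta_0)=1$.*

*Thus, for compactly supported $\xi$,* (7) *is equivalent to the statements of Theorem* 4.1.

**Proof.** For (a), by Lemma 4.2 we need only deduce $\sup_E\xi_E<\infty$ from (7). For small $w$, the functions $A_w\xi$ are uniformly bounded near $\theta_0$, and
$$\int_{\mathbb R}A_w\xi(\theta_0+\tau e)\,d\tau\le Cw^{1-k}\xi(T(e,w))\le C.$$
By (3), $(A_w\xi)_E\le C$ for all $E$. Let $w\to0$.

For (b), suppose that (P2) held. By iteration and continuity, $\xi_E$ would be bounded for $r(E)\le2D$, for each $D$. For $w\le D$, the set $T(e,w)\cap B(\theta_0;D)$ lies in an ellipsoid with semiaxes $2D,2w,\dots,2w$. So (7) would hold on every bounded set. Hence (P2) fails, and the proof of Theorem 4.1 gives $\Delta_\infty(\theta_0)=1$. □

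We turn to integrated smoothness. Let $W^{s,p}$ be the Sobolev–Slobodeckij space on $\mathbb R^k$. Let $Q=(0,1)^k$, and fix a smooth function $\chi\ge0$ that is positive exactly on $Q$.

**Theorem 4.2.** *Let $1<a\le\infty$, $1\le p<\infty$, and*
$$s^*=(1-1/a)\,\gamma_k(p).$$

(a) *Let $s>s^*$, and let $\xi\in W^{s,p}$ be a compactly supported prior. Then, for $\xi$-almost every $\theta_0$, posterior normality holds in every model of class $a$ at $\theta_0$.*

(b) *Let $0<s<s^*$. Then there are a compactly supported prior $\xi\in W^{s,p}$ and one normal linear model of class $a$ in which posterior normality fails at $\xi$-almost every $\theta_0$.*

**Proof.** For (a), choose $\gamma>\gamma_k(p)$ with $b\gamma<s$. The Littlewood–Paley pieces of $\xi$ satisfy $\|f_j\|_p\le C2^{-js}$. Lemmas 3.4 and 4.2 give the result.

For (b), we may decrease $a$ and assume it finite. Choose $\gamma<\gamma'<\gamma_k(p)$ and $0<\varepsilon\le1$ with $s+\varepsilon<b\gamma$. We shall rescale near-extremal functions for $N_{1,\delta}$ and scatter them over $Q$.

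There are arbitrarily small $\delta$ with $\|N_{1,\delta}\|_{p\to p}>\delta^{-\gamma'}$. The value $N_{1,\delta}f(x)$ depends only on $f$ in $B(x;2)$. Splitting into unit cubes, we therefore find $f\ge0$, supported in $\bar Q$, with $\|f\|_p=1$ and $\|N_{1,\delta}f\|_p\ge c\delta^{-\gamma'}$. The function $N_{1,\delta}f$ is at most $C\delta^{-k}$ and vanishes outside a fixed bounded set. So, for small $\delta$, one of its $O(\log(1/\delta))$ dyadic levels $\lambda\ge1$ satisfies
$$\lambda^p|S|\ge\delta^{-\gamma p},\qquad S=\{N_{1,\delta}f>\lambda\}.$$

Define $\rho$ and $w$ by $w/\rho=\delta$ and $w=(2\rho)^a$. Then $\delta=2w^b$. Given $n\ge1$, take $L=\lceil3^kn/(\rho^k|S|)\rceil$ independent uniform points $y_i$ in $(-1,2)^k$. For small $\delta$, each $x\in Q$ lies in $y_i+\rho S$ with probability $3^{-k}\rho^k|S|$. Hence some choice of the $y_i$ covers $Q$ except for a set of measure at most $e^{-n}$. For this choice put
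$$F(x)=\lambda^{-1}\max_i f((x-y_i)/\rho).$$
Then $N_{\rho,w}F>1$ on the covered set, and
$$\|F\|_p^p\le L\rho^k\lambda^{-p}\le Cn\delta^{\gamma p}.$$

Let $\kappa\ge0$ be smooth, compactly supported, and at least 1 on $B(0;2)$. Put $\kappa_w=w^{-k}\kappa(\cdot/w)$ and $h_n=w^{-\varepsilon}F*\kappa_w$. Taking $\delta=\delta_n\le1/n$ small enough, we have
$$\|h_n\|_{W^{s,p}}\le Cw^{-s-\varepsilon}\|F\|_p\le Cn^{1/p}w^{b\gamma-s-\varepsilon}\le2^{-n}.$$

Let $x$ be covered, and choose $e$ with $\rho^{-1}\int_0^\rho A_wF(x+\tau e)\,d\tau>1$. For $\|y\|\le w$,
$$h_n(x+\tau e+y)\ge cw^{-\varepsilon}A_wF(x+\tau e).$$
Let $E_n$ be centered at $x$, with semiaxis $2\rho$ along $e$ and all other semiaxes $2w$. It belongs to $\mathcal E_a$. It contains the cylinder $\{x+\tau e+y:0\le\tau\le\rho,\ y\perp e,\ \|y\|\le w\}$, whose volume is comparable to its own. Therefore $(h_n)_{E_n}\ge cw(E_n)^{-\varepsilon}$.

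Finally, let $\xi\propto\chi(1+\sum_nh_n)$, which belongs to $W^{s,p}$. By the Borel–Cantelli lemma, almost every $x\in Q$ is covered for all large $n$. Lemma 3.3 gives $\Delta_a(x)\ge c$ at these points, with $c$ independent of $x$. Apply Lemma 3.2(b) to a $\sigma$-compact subset of full measure. □

Facts (A) and (B) now give the following.

**Corollary 4.2.** *Fix $1<a\le\infty$.*

(a) *If $k=2$ or $p\le(k+2)/2$, then $s^*=(1-1/a)(k/p-1)_+$.*

(b) *The Kakeya maximal conjecture in $\mathbb R^k$ is equivalent to this statement: for every $s>0$, every compactly supported prior $\xi\in W^{s,k}$, and every normal linear model of class $a$, posterior normality holds at $\xi$-almost every $\theta_0$.*

For instance, take $s=p=1$ and $k\ge3$. An integrable gradient suffices when $a<(k-1)/(k-2)$, and does not suffice when $a>(k-1)/(k-2)$. A proof of the conjecture for $k=3$ is announced in OpenAI (2026). It would extend (a) to all $p$ in that dimension, and is not used here.

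A prior has *finite Fisher information* if $\sqrt\xi\in W^{1,2}$.

**Theorem 4.3.** *Let $1<a\le\infty$.*

(a) *Suppose that $k\le3$, or that $k\ge4$ and $a\le(k-1)/(k-3)$. Let $\xi$ have compact support and finite Fisher information. Then, for $\xi$-almost every $\theta_0$, posterior normality holds in every model of class $a$ at $\theta_0$.*

(b) *In all other cases there are a prior on $Q$ with finite Fisher information and one normal linear model of class $a$ in which posterior normality fails at every point of $Q$.*

**Proof.** Write $g=\sqrt\xi$. First let $k\le3$, where it suffices to treat $a=\infty$. Let $g_j$ be the part of $g$ with frequencies of norm in $(2^{j-1},2^j]$, or in $[0,1]$ when $j=0$. The numbers $c_j=2^j\|g_j\|_2$ are square summable, and Bernstein's inequality gives $\|g_i\|_\infty\le C2^{i/2}c_i$. Put
$$f_j=g_j\Big(g_j+2\sum_{i<j}g_i\Big).$$
Its frequencies have norm at most $2^{j+1}$, and $\sum_jf_j=\xi$ in $L^1$. Moreover,
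$$\sum_j2^{j/2}\|f_j\|_2\le C\sum_{i\le j}2^{-(j-i)/2}c_ic_j<\infty,$$
so the series also converges in $L^2$. Lemmas 3.5, 3.4 and 4.2 give (a) in this case.

Next let $k\ge4$ and $a\le(k-1)/(k-3)$. For almost every $x$, the remainder $v(\theta)=g(\theta)-g(x)-\nabla g(x)'(\theta-x)$ satisfies
$$\int_{B(x;2r)}(\|\nabla v\|^2+r^{-2}v^2)=o(r^k).\tag{8}$$
This follows from Lebesgue's theorem and the $L^2$ differentiability of Sobolev functions (Evans and Gariepy, 1992, Section 6.1).

Let $E\in\mathcal E_a$ be centered at $x$, with $r=r(E)$ and $w=w(E)$. Slice $E$ perpendicularly to a longest axis. The largest slice has $(k-1)$-volume $V\ge cw^{k-1}$, and $|E|=crV$. Each slice lies in a $(k-1)$-dimensional ball of radius $r$. On that ball apply Hölder's inequality and the Sobolev inequality with exponent $2(k-1)/(k-3)$. Integrating over the slices gives
$$\int_Ev^2\le CV^{2/(k-1)}\int_{B(x;2r)}(\|\nabla v\|^2+r^{-2}v^2).$$
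By (8), $(v^2)_E=o(r^{k-1}w^{3-k})=o(1)$. Hence $((g-g(x))^2)_E\to0$, and the Cauchy–Schwarz inequality gives (4). Lemma 4.2 completes (a).

For (b), we may take $a$ finite and choose $0<\varepsilon\le1$ with $a(k-3-\varepsilon)>k-1$. Let $\psi\ge0$ be smooth, supported in the unit ball, and equal to 1 on $B(0;1/2)$. For a large integer $l$, put $r=\sqrt k/l$, $w=r^a$, and
$$h=\Big(\frac r{w^{1+\varepsilon}}\Big)^{1/2}\sum_{y\in l^{-1}\mathbb Z^k\cap\bar Q}\psi\Big(\frac{\cdot-y}w\Big).$$
The summands have disjoint supports, so $\|h\|_{W^{1,2}}^2\le Cr^{1-k}w^{k-3-\varepsilon}$, which tends to zero as $l\to\infty$.

Every $x\in Q$ is within $r/2$ of one of the lattice points $y$. Let $E$ be centered at $x$, with semiaxes $r,w,\dots,w$ and longest axis through $y$. Then $E\in\mathcal E_a$ and $E\supset B(y;w/2)$, so $(h^2)_E\ge cw^{-\varepsilon}$.

Choose such functions $h_n$ with $l_n\to\infty$ and $\|h_n\|_{W^{1,2}}\le2^{-n}$. The prior $\xi\propto\chi^2(1+\sum_nh_n)^2$ has finite Fisher information. Lemma 3.3 applies at every $x\in Q$, and Lemma 3.2(b) finishes the proof. □

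## 5. Comparison with earlier work

Our (L1) is that of Weng and Tsai (2008), and (L2) follows from their information continuity condition. Our (L3) follows from their (L3)(ii′) when its function $g^*$ is a nondecreasing function of $\|z\|$. Their gradient condition (L3)(i) is not needed. They state convergence for each Borel set, but their bounds are uniform in the set and give (1).

Condition (L4) is not in their list. It follows from (L1)–(L3), however, if $\theta_0\in\Theta_\xi$ and there are nonrandom matrices $G_t$ with $\|B_tG_t^{-1}\|+\|G_tB_t^{-1}\|=O_p(1)$. To see this, consider the data for which both norms are at most $K$, the envelope holds, $|u_t|\le1$ on $\{\|Z_t\|\le1\}\subset\Theta$, and $\|B_t(\hat\theta_t-\theta_0)\|>R>1$. For $\|Z_t\|\le1$, the point $y=G_t(\theta-\theta_0)$ then satisfies
$$\|y\|\ge(R-1)/K,\qquad p^t_{\theta_0}\le C_K\|y\|^{-m}p^t_\theta.$$
These points $y$ fill a volume of at least $c_K$. Integrating over $y$ and over the data bounds the probability of such data by $C_K\int_{\|y\|\ge(R-1)/K}\|y\|^{-m}dy$. This tends to zero as $R\to\infty$, which gives (L4).

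Condition (vii) of Weng and Tsai's Theorem 4.3 and condition D6 of Sweeting (1992) involve the prior and the likelihood together. Conditions (P1)–(P2) and (7) involve the prior alone. For compactly supported priors, they cannot be weakened in any theorem on (1) that covers all sequential normal linear models.

Du et al. (2025) prove (1) for adaptive normal regressions when $\lambda_{\min}\to\infty$, $\log\lambda_{\max}=o_p(\lambda_{\min})$, and the prior is continuous and positive at $\theta_0$. They do not need (L4). They suggest that, without the eigenvalue condition, a distant pole could retain posterior mass even when the MLE is consistent. Section 6.2 confirms this with a nonrandom design. The counterexamples in Theorems 4.2 and 4.3 are of a different kind. They satisfy this eigenvalue condition and Sweeting's, and fail through the local roughness of the prior.

Those counterexamples must be triangular. In a fixed sequential normal linear model, the merging theorem of Blackwell and Dubins (1962), applied to $\xi$ and a normal prior, gives (1) for $\xi$-almost every $\theta_0$. That null set depends on the design: by Lemma 3.2(a), each of our bad points is bad for some sequential design. The null sets in Theorems 4.2(a) and 4.3(a) depend only on the prior and $a$.

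On the analytic side, Aimar et al. (2002) and Murcko (2017) give positive and negative results on differentiating integrals of Besov functions along arbitrary rectangles. The use of Nikodym estimates for this purpose is Murcko's, and Lemma 3.4 adapts it to ellipsoids of restricted eccentricity. The random translations in Theorem 4.2 follow Stein (1961) and Sawyer (1966). Lemma 3.5 uses Córdoba's (1977) method, and the estimate for $g^2$ is a standard product law (Bahouri et al., 2011). To our knowledge, the characterization in Theorem 4.1, the identity $s^*=(1-1/a)\gamma_k(p)$, and the threshold in Theorem 4.3 are new.

## 6. Examples

### 6.1. Gamma priors

Give the $\theta_i$ independent Gamma priors with shapes $p_i$, and put $\sigma=\sum_i(1-p_i)_+$. We show the following dichotomy.

- If $\sigma<1$, posterior normality holds at every $\theta_0\in(0,\infty)^k$ in every model regular there.
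- If $\sigma\ge1$, there is one normal linear model in which it fails at every such $\theta_0$.

Let $\sigma<1$. We have $\xi(\theta)\le Ce^{-c\|\theta\|}\sum_i|\theta_i|^{-\sigma}$. A thin tube is a union of lines $y+\mathbb Re$ with $y$ near $\theta_0$. So (7) follows from a uniform bound on
$$\int e^{-c|\tau|}|y_i+\tau e_i|^{-\sigma}d\tau.$$
The range $|\tau e_i|\le y_i/2$ contributes a bounded amount. On the remaining range substitute $v=\tau e_i$. There $|e_i|^{-1}e^{-c|v|/|e_i|}\le Ce^{-c|v|/2}$, and the integral is bounded because $\sigma<1$. Corollary 4.1(a) applies.

Let $\sigma\ge1$. Obtain $\theta^*$ from $\theta_0$ by setting to zero the coordinates with $p_i<1$. For small $w$ and $Cw\le\tau\le1$, we have $\xi\ge c\tau^{-\sigma}$ within distance $w$ of $\theta^*+\tau(\theta_0-\theta^*)$. The tube around this segment has prior mass at least $cw^{k-1}\log(1/w)$. Corollary 4.1(b) and Lemma 3.2(b) apply.

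### 6.2. A rotated bivariate normal model

Weng and Tsai (2008, Section 6.1) take independent normal pairs $X_n$ with identity covariance and mean
$$\big(\eta_1n^{-1/2},\ \eta_2n^{-1/4}e^{\sqrt n/2}\big),$$
where $\eta=\theta$. With independent Gamma priors of shape $1/2$, normality holds throughout the open quadrant.

Keep the prior, but put $\eta=(\theta_1+\theta_2,\ \theta_1-\theta_2)/\sqrt2$. The eigenvalues $b_1^2,b_2^2$ of the information are unchanged, with $b_1^2\sim\log t$ and $\log b_2\sim\sqrt t/2$. We claim that *if $\theta_{01}=\theta_{02}>0$ and $\|\theta_0\|<1$, the posterior converges weakly, in probability, to the point mass at the origin.*

Fix $0<\varepsilon<\|\theta_0\|$, and integrate $\xi e^{\ell_t-\ell_t(\hat\theta_t)}$. On the strip $1/b_2<\eta_1<\varepsilon$, $|\eta_2|<1/b_2$, the prior is at least $c/\eta_1$. Since $\hat\eta_1\xrightarrow{p}\|\theta_0\|$ and $b_2\hat\eta_2=O_p(1)$, the strip contributes at least
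$$b_2^{-1}\log(\varepsilon b_2)\,t^{-\|\theta_0\|^2/2-o_p(1)}=b_2^{-1}t^{(1-\|\theta_0\|^2)/2-o_p(1)}.$$

The region $\eta_1>\varepsilon$ contributes only $O_p(b_2^{-1})$. Indeed, where $|\eta_2|\le\varepsilon/2$ the prior is at most $C_\varepsilon e^{-c\eta_1}$. Elsewhere the likelihood ratio is at most $e^{-\varepsilon^2b_2^2/32}$, with probability tending to 1. Hence $P^t_\xi(\eta_1>\varepsilon)\xrightarrow{p}0$, which proves the claim. The MLE in this model is consistent and exactly normal.

### 6.3. A bounded prior

Boundedness cannot replace smoothness in Theorem 4.2(a) when $a=\infty$. Nikodym (1927) constructed a set of full measure in the unit square, each of whose points lies on a line meeting the set nowhere else. Let $\xi$ be uniform on a compact subset $K$ of this set, with $|K|>0$.

For $x\in K$, take ellipses $E$ centered at $x$, with a fixed major axis along that line, and let their width tend to zero. Compactness gives $|K\cap E|/|E|\to0$, so $\omega(E)=2(1-|K\cap E|/|E|)\to2$. The major axis may be arbitrarily short. By Lemmas 3.1 and 3.2(b), posterior normality fails at every point of $K$ in one normal linear model.
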